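# Exponentially convergent bidding strategies for online linear optimization with inventory management constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many bids a storage operator needs when it must bid before the clearing price is known. Prices lie in a known interval whose endpoints have ratio $\theta>1$, the storage has a finite capacity and no binding rate limits, and at most $m\ge2$ bids are allowed per slot. For cost minimization, Lee et al. (2021) gave the competitive ratio $\alpha(\theta/\alpha)^{1/(m-1)}$, where $\alpha$ is the optimal ratio when the current price is known. We prove that the optimal deterministic ratio, with the usual additive constant, is $\alpha+\Theta\big((\alpha-1)2^{-m}\big)$, where the hidden constants are absolute. The loss due to bidding therefore decays exponentially in $m$, whereas the earlier bound decays like $1/m$. Our upper bound is strictly smaller than the earlier one for every $\theta>1$ and $m\ge2$. For profit maximization with an unknown horizon and no additive constant, we show that the optimal deterministic ratio is $1+\ln\theta+\Theta(2^{-m})$ for each fixed $\theta$.

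**Keywords:** Bidding strategies; Competitive analysis; Inventory management; Energy storage

## 1. Introduction

In this paper, we consider two online problems faced by a market participant that owns a storage of limited capacity. In CostMin, a customer buys an asset to serve a demand that arrives online. In ProfitMax, a supplier sells an output that arrives online. In each slot the participant submits at most $m$ price–quantity bids. Only then does it learn the clearing price, which determines the accepted bids and the payment.

Both problems are well understood if the current price is known. The optimal ratio for CostMin is then the number $\alpha$ defined in Eq. (2) below [2], and the benchmark for ProfitMax is $\beta=1+\ln\theta$ [3]. Later work on the known-price model adds predictions [5]. The use of several offers against an unknown price appears in [4]. The closest work is that of Lee, Zhou, Yang, Hajiesmaili and Sitaraman [1]. Their strategies DEMBID and SUPBID round the price to a geometric grid and are given the ratios $\alpha(\theta/\alpha)^{1/(m-1)}$ and $\beta\theta^{1/(m-1)}$. To our knowledge these are the best previous guarantees in the bidding model, and no lower bound depending on $m$ was known.

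For fixed $\theta$, these guarantees exceed their limits by a term of order $1/m$. Two challenges arise in doing substantially better. First, a few bids must protect against both tiny and large price movements. Second, demand can arrive on many scales, and a quantity too small to deserve a bid in one slot can reappear in every slot.

### 1.1. Our contributions

As in the theorems of [1], the storage has no binding rate limits throughout.

**Algorithm design.** We propose DEMLADDER and SUPLADDER, which recompute their bid prices in every slot. Each price is placed near the *average* reservation price of the quantity it releases. A small reserve, which scales with the state of the storage, is withheld from the bids. For small $m$ we give two simpler strategies, DEMGRID and SUPGRID.

**Competitive analysis.** Let $\alpha_m$ be the optimal deterministic ratio for CostMin with $m$ bids, with an additive constant allowed. Theorems 1 and 3 show that, for all $\theta>1$ and $m\ge2$,

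$$2^{-m-6}\ \le\ \frac{\alpha_m-\alpha}{\alpha-1}\ \le\ \min\Big\{\frac1{m-1},\ 2^{10-m}\Big\}.$$

Hence, for $0<\varepsilon<1$, the ratio $\alpha+\varepsilon(\alpha-1)$ requires $\log_2(1/\varepsilon)+O(1)$ bids, and this many suffice, whatever the value of $\theta$. The guarantee in [1] needs more than $1/\varepsilon$ bids. For ProfitMax with an unknown horizon and no additive constant, Theorems 2 and 4 establish the same rate $2^{-m}$, with constants that depend on $\theta$.

Several ingredients come from earlier work. Viewing a trading rule as a mixture of reservation prices, and threatening the trader with an immediate bad price, go back to El-Yaniv et al. [6]. Our mixing weights are the derivatives of the reservation functions in [2,3]. The grid strategies adapt $k$-search [7] and the booking limits of Ball and Queyranne [8] to storage. The contraction step in Lemma 2 refines Radzik's product argument for the discrete Newton method [9]. The new elements are the ladder with its reserve, its analysis, and the lower bounds.

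## 2. Problem formulation

In this section, we recall the model of [1] and write both problems in a common form.

### 2.1. System model

There are slots $t=1,\dots,T$, and the strategy does not know $T$. The clearing price $p(t)$ lies in a known interval $[L,U]$, with $L>0$ and $\theta=U/L>1$. The storage level $b(t)$ must stay in $[0,B]$. The online and offline solutions start from the same level $b(0)$. We write $x(t)\ge0$ for the quantity traded.

### 2.2. Cost minimization problem

The customer, StrDEM, faces a demand $d(t)\ge0$. It minimizes $\sum_tp(t)x(t)$ subject to $b(t)=b(t-1)+x(t)-d(t)$.

### 2.3. Profit maximization problem

The supplier, StrSUP, receives an output $u(t)\ge0$. It maximizes $\sum_tp(t)x(t)$ subject to $b(t)=b(t-1)+u(t)-x(t)$.

### 2.4. Tackling online problems

**The structure of bids.** After seeing $d(t)$ or $u(t)$, a strategy submits at most $m$ bids, each with a price in $[L,U]$ and a nonnegative quantity. A demand bid is accepted if its price is at least $p(t)$, and a supply bid if its price is at most $p(t)$. The accepted quantities add up to $x(t)$. A demand bid at $U$, or a supply bid at $L$, is always accepted. We call it a *mandatory bid*, and it counts toward $m$.

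**Competitive ratios.** A strategy is $c$-competitive for CostMin if $\mathtt{cost}\le c\cdot\mathtt{cost}(\mathtt{OPT})+\mathtt{cons}$ on all inputs, with $\mathtt{cons}$ independent of the input. It is $c$-competitive for ProfitMax if $\mathtt{profit}(\mathtt{OPT})\le c\cdot\mathtt{profit}$ on all inputs. These conventions correspond to Eqs. (13) and (16) of [1]. Let $\alpha_m$ and $\beta_m$ be the respective infima of $c$ over deterministic strategies with $m$ bids.

**A common form.** Define the *backlog* $r(t)$ as $B-b(t)$ in CostMin and as $b(t)$ in ProfitMax. Define the *arrival* $a(t)$ as $d(t)$ or $u(t)$, and move the initial backlog into $a(1)$. Both feasible sets become

$$r(0)=0,\qquad r(t)=r(t-1)+a(t)-x(t)\in[0,B],\qquad x(t)\ge0. \tag{1}$$

Write $a(S)=\sum_{t\in S}a(t)$ and $A=\sum_{t=1}^Ta(t)$. Finally, $\alpha>1$ is the root of

$$(1-1/\alpha)\,e^{1/\alpha}=1-1/\theta. \tag{2}$$

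This is equivalent to the Lambert-$W$ expression in [1,2].

## 3. Online bidding strategy design

We treat CostMin in Sections 3.1 and 3.2, and ProfitMax in Sections 3.3 and 3.4. The strategies for the two problems share one algorithm. It uses an affine map $\xi$ from *levels* $y\in[0,1]$ to prices, with higher levels corresponding to better prices. Set $v(t)=\xi^{-1}(p(t))\le1$. A bid at level $y$, that is, at price $\xi(y)$, is accepted exactly when $v(t)\ge y$.

The algorithm also uses a positive, continuous, nonincreasing weight $w$ on $[0,1]$ with $\int_0^1w\le1$. Put

$$w_0=w(0),\quad w_1=w(1),\quad K=w_0/w_1,\quad \delta=12K2^{-m},\quad \psi(y)=\delta y^{-3/4}.$$

Note that $\int_0^1\psi=4\delta$. Integrals without limits are over $(0,1]$.

### 3.1. Bidding strategy design for StrDEM

DEMLADDER is Algorithm 1 with

$$P=U/\alpha,\qquad \Delta=P-L,\qquad \xi(y)=P-\Delta y,\qquad w(y)=\frac{\alpha\Delta}{U-\xi(y)}.$$

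By (2), $U-L=(U-P)e^{1/\alpha}$. Thus $\Delta>0$, $\int w=1$ and $K=e^{1/\alpha}<e$.

**Backlog profile.** Each level $y$ simulates a copy of the storage with backlog $f(y)\in[0,B]$. The physical backlog is $\int fw$. The profile $f$ is a nondecreasing, left-continuous step function on $(0,1]$ with finitely many steps.

**Adaptive reserve.** Define

$$\eta_f(y)=\psi(y)\int_y^1f .$$

When the levels up to $y$ trade, their backlogs are lowered to $\eta_f(y)$ instead of zero. The *frontier* $z_f$ is the largest solution of $\eta_f(z)=f(0^+)$. If $f(0^+)=0$, then $z_f=1$. Otherwise $\eta_f$ decreases continuously and strictly from $\infty$ to $0$, and $z_f\in(0,1)$ is the only solution. We call $f$ *admissible* if it is constant on $(0,z_f]$.

**Multiple-bid strategy.** A bid releases levels on both sides of its own price. The gain on the lower levels pays for the loss on the higher ones, up to a margin $\psi$.

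---

**Algorithm 1.** The ladder strategy. Initially $f\equiv0$. In each slot $t$:

1. Set the *overflow* $o_t=(f+a(t)-B)^+$. Update $f\leftarrow\min\{f+a(t),B\}$, and let $z=z_f$.
2. Submit a mandatory bid of quantity $\int o_tw+(1-\int w)\,a(t)$.
3. Set $y_1=1$. For $i=1,2,\dots$, as long as $y_i>z$, compute
$$g_i=(f-\eta_f(y_i))\mathbf 1_{(0,y_i]},\qquad X_i=\int g_iw,\qquad I_i=\int(y_i-y)g_i(y)w(y)\,dy,$$
$$\ell_i=I_i/X_i,\qquad y_{i+1}=y_i-\ell_i-\psi(y_i).$$
Let $n\ge0$ be the number of iterations, and set $X_{n+1}=0$.
4. For $i=1,\dots,n$, submit bid $i$ at level $\max\{y_{i+1},z\}$ with quantity $X_i-X_{i+1}$.
5. If none of these $n$ bids is accepted, set $h_t=0$. Otherwise set $h_t=g_i$, where $i$ is the smallest accepted index. Update $f\leftarrow f-h_t$.

---

If $y_i>z$, then $\eta_f(y_i)<f(0^+)$, so $g_i>0$ on $(0,y_i]$. Each iteration lowers $y_i$ by at least $\delta$, so the loop ends. Also $g_{i+1}\le g_i$ for $i<n$, so all quantities are nonnegative.

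**A strategy for few bids.** The *threshold policy* at level $y$ trades its whole backlog, including the new arrival, when $v(t)\ge y$. Otherwise it trades only the amount exceeding $B$. It needs a mandatory bid and one bid at level $y$.

With $k=m-1$, DEMGRID simulates the threshold policies at levels $j/k$, for $0\le j<k$, and averages their bids with weights $\int_{j/k}^{(j+1)/k}w$. It is feasible because (1) is convex. It uses at most $m$ bids because the mandatory bids merge.

### 3.2. Competitive analysis of DEMLADDER and DEMGRID

Our main upper bound is as follows.

**Theorem 1.** *Consider CostMin in the model of Section 2.*

*(a) For $m\ge10$, DEMLADDER uses at most $m$ bids per slot and is $\big(\alpha+2^{10-m}(\alpha-1)\big)$-competitive.*

*(b) For $m\ge2$, DEMGRID is $\big(\alpha+\frac{\alpha-1}{m-1}\big)$-competitive.*

*Consequently, for every $\theta>1$ and $m\ge2$,*

$$\alpha_m\le\alpha+(\alpha-1)\min\Big\{\frac1{m-1},2^{10-m}\Big\}<\alpha\Big(\frac\theta\alpha\Big)^{1/(m-1)}.$$

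In both parts the additive constant is $LB$ times the ratio. Part (a) is the stronger one for $m\ge14$. For $\theta=100$ and $m=10$, we have $\alpha\approx7.40$, and part (b) lowers the earlier guarantee from about $9.88$ to about $8.11$.

**Preliminary notation.** Let $z_t$ be the frontier at the end of slot $t$, with $z_0=1$. Define

$$O(y)=\sum_{t:\,v(t)<y}o_t(y),\qquad N(y)=\sum_R\,(a(R)-B)^+,$$

where $R$ ranges over the maximal intervals of slots with $v(t)<y$. Let $\bar O=\int O$ and $\bar N=\int N$.

By (1), every feasible solution trades at least $N(y)$ in the slots with $v(t)<y$. The threshold policy at level $y$ trades exactly $N(y)$ there. The function $N$ is nondecreasing, since $s\mapsto(s-B)^+$ is nondecreasing and superadditive on $s\ge0$.

Lemmas 1–3 hold for any $\xi$ and $w$ as described at the start of Section 3.

**Lemma 1.** *Algorithm 1 keeps $f$ admissible and produces a feasible solution. In every slot, $z_t\ge v(t)$ and*

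$$v(t)\int h_tw\ \ge\ \int(y-\psi(y))\,h_t(y)w(y)\,dy. \tag{3}$$

**Proof.** Let $f$ be admissible, with $H=f(0^+)$ and frontier $z$. Then $\psi(z)(1-z)\le1$. Indeed, either $z=1$, or $H>0$ and $H=\eta_f(z)\ge\psi(z)(1-z)H$.

Let $\tilde f$ be the profile after Step 1, and let $\tilde H=\tilde f(0^+)$. Since $\tilde f-f=\min\{a(t),B-f\}\le\tilde H-H$, we get

$$\eta_{\tilde f}(z)\le H+\psi(z)(1-z)(\tilde H-H)\le\tilde H.$$

If $\tilde H>0$, this gives $z_{\tilde f}\le z$. If $\tilde H=0$, the same holds because $z=1$. As $\tilde f$ is constant on $(0,z]$, it is admissible.

From now on, $f$ and $z$ denote the values after Step 1. If no ladder bid is accepted, then $v(t)<z$, or else $n=0$ and $z=1$. In both cases $z_t\ge v(t)$, and (3) is trivial.

Otherwise the accepted bids are $i,\dots,n$, with total quantity $X_i$, and $y_{i+1}\le v(t)\le y_i$. Step 5 replaces $f$ on $(0,y_i]$ by the constant $\eta_f(y_i)<f(0^+)$ and leaves $\int_{y_i}^1f$ unchanged. The new profile is therefore admissible, with frontier $y_i\ge v(t)$. Moreover,

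$$v(t)X_i\ge y_{i+1}X_i=\int(y-\psi(y_i))\,g_i(y)w(y)\,dy.$$

This implies (3), because $\psi(y)\ge\psi(y_i)$ for $y\le y_i$.

In all cases $x(t)=\int(o_t+h_t)w+(1-\int w)a(t)$. By induction, $r(t)=\int fw\in[0,B]$ at the end of each slot. □

The next lemma is the source of the exponential rate.

**Lemma 2.** *If $m\ge3$, then $n\le m-1$ in every slot.*

**Proof.** Suppose that $n\ge m$. Define

$$J_i=g_i(y_i)/w(y_i),\qquad \Phi_i=X_i^4I_i^4J_i.$$

We show that $\Phi_i$ contracts, and then bound it from above and below. We use the following elementary fact:

(∗) If a nonnegative density bounded by $\Lambda$ has mass $X$ to the left of a point, then the first moment of this mass about the point is at least $X^2/(2\Lambda)$.

*Contraction.* Fix $i<n$, and let $M=y_i-\ell_i$ be the mean of the density $g_iw$. Put

$$X'=\int_0^Mg_iw,\qquad I'=\int_0^M(M-y)g_iw=\int_M^{y_i}(y-M)g_iw,\qquad J'=\frac{g_i(M)}{w(M)}.$$

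We have $y_{i+1}<M$ and $g_{i+1}\le g_i$, and $g_i/w$ is nondecreasing on $(0,y_i]$. Hence

$$\Phi_{i+1}\le (X'I')^4J'. \tag{4}$$

On $[M,y_i]$ the density lies between $\kappa\Lambda$ and $\Lambda$, where $\Lambda=g_i(y_i)w(M)$ and $\kappa=J'/J_i$. Let $M+\mu$ be the mean of this part of the density. Its moments on the two sides of $M+\mu$ are equal, so $\kappa\mu^2\le(\ell_i-\mu)^2$. Thus $\mu\le\ell_i/(1+\sqrt\kappa)\le\ell_i/(2\kappa^{1/4})$, and

$$X'I'=X'(X_i-X')\mu\le\frac{X_i^2}{4}\cdot\frac{\ell_i}{2\kappa^{1/4}}=\frac{X_iI_i}{8\kappa^{1/4}}.$$

Together with (4), this gives

$$\Phi_{i+1}\le2^{-12}\Phi_i. \tag{5}$$

*Upper bound.* Take $i=1$ above, so that $g_1=f$. Let $F=\int_M^1f>0$ and $E=f(M)\ell_1\le F$. Then

$$I'\le w_0\Big(\ell_1F-\int_M^1(1-y)f(y)\,dy\Big)\le w_0\ell_1(F-E/2).$$

By (∗), $(X')^2\le2w_0f(M)I'\le w_0^2E(2F-E)\le w_0^2F^2$. Also $J'\le F/(\ell_1w_1)$ and $\ell_1\le1$. Therefore (4) gives

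$$\Phi_2\le w_0^8F^9/w_1. \tag{6}$$

*Lower bound.* Let $2\le i<n$. Then $y_{i+1}>z$ and $\int_{y_i}^1f\ge F$. Since $\psi$ is convex, on $(0,y_i]$ we have

$$g_i\ \ge\ \eta_f(y_{i+1})-\eta_f(y_i)\ \ge\ (\psi(y_{i+1})-\psi(y_i))F\ \ge\ \tfrac34\delta y_i^{-7/4}(\ell_i+\psi(y_i))F.$$

It follows that $I_i\ge\frac38\delta w_1Fy_i^{1/4}(\ell_i+\psi(y_i))$. The AM–GM inequality gives $(\ell_i+\psi(y_i))^3\ge\frac{27}4\ell_i^2\psi(y_i)$, so

$$I_i^3/\ell_i^2\ \ge\ \tfrac{729}{2048}\,\delta^4w_1^3F^3.$$

The density $g_iw$ is at most $w_0^2J_i$, so (∗) gives $J_i\ge X_i^2/(2w_0^2I_i)$. Using $X_i=I_i/\ell_i$, we obtain

$$\Phi_i\ \ge\ \frac{(I_i^3/\ell_i^2)^3}{2w_0^2}\ \ge\ \frac{\delta^{12}w_1^9F^9}{45\,w_0^2}. \tag{7}$$

Apply (7) with $i=n-1$ and combine it with (5) and (6):

$$\delta^{12}\le45K^{10}2^{-12(n-3)}<\big(\tfrac32K2^{3-n}\big)^{12}.$$

Thus $\delta<12K2^{-n}\le\delta$, a contradiction. □

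We next show that withholding the reserve causes little extra overflow, however long the input is.

**Lemma 3.** *On every input, $\bar O\le\bar N+4\delta\bar O$.*

**Proof.** Fix $y\in(0,1]$. Call $t\ge0$ a *reset* if $z_t\ge y$. Time $0$ is a reset, and by Lemma 1 so is every slot with $v(t)\ge y$. Cut the horizon after each reset, and delete the last slot of a piece if it has $v(t)\ge y$. The remaining intervals $S$ partition $\{t:v(t)<y\}$.

Consider one such $S$, and let $f$ be the profile at the reset preceding it. Since $y\le z_f$,

$$f(y)=\eta_f(z_f)\le\psi(y)\int_y^1f. \tag{8}$$

No slot of $S$ before the last is a reset, so in those slots Step 5 changes no level $y'\ge y$. The total overflow of such a level during $S$ is therefore $(f(y')-D)^+$, where $D=B-a(S)$. We claim that

$$(f(y)-D)^+\le(a(S)-B)^++\psi(y)\int_y^1(f-D)^+. \tag{9}$$

If $D\le0$, this follows directly from (8). If $D\ge f(y)$, the left side is zero. If $0<D<f(y)$, monotonicity gives $f(y')-D\ge(1-D/f(y))f(y')$ for $y'\ge y$, and (9) follows on multiplying (8) by $1-D/f(y)$.

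Now sum (9) over $S$. By superadditivity, the first terms on the right add up to at most $N(y)$. Every slot of $S$ has $v(t)<y\le y'$, so the overflow of level $y'$ during $S$ is counted in $O(y')$. Hence $O(y)\le N(y)+\psi(y)\bar O$. Integrating over $y$ proves the lemma. □

We now specialize to CostMin. From the definition of $w$,

$$\int\xi w=U-\alpha\Delta=\alpha L,\qquad w_0=\alpha(e^{1/\alpha}-1)\in[1,e-1],\qquad \frac{\alpha\Delta}{P}=w_0(\alpha-1). \tag{10}$$

As $w$ is nonincreasing, $\int yw(y)\,dy\le\frac12$. Thus $\alpha L=\int\xi w\ge L+\Delta/2$, that is,

$$\Delta\le2(\alpha-1)L. \tag{11}$$

**Lemma 4.** *Let $Z=LA+\Delta\bar N$. Then $Z\le\mathtt{cost}(\mathtt{OPT})+LB$.*

**Proof.** We have $p(t)\ge L+\Delta\int\mathbf 1\{v(t)<y\}\,dy$. A feasible solution buys at least $A-B$ in total, and at least $N(y)$ in the slots with $v(t)<y$. Multiplying the price bound by $x(t)$ and summing gives the claim. □

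**Lemma 5.** *For $m\ge10$, $\mathtt{cost}(\mathrm{DEMLADDER})\le\big(\alpha+2^{10-m}(\alpha-1)\big)Z$.*

**Proof.** By (3), the ladder bids of slot $t$ cost at most $\int(\xi+\Delta\psi)h_tw$. The overflow of level $y$ costs at most $\xi(y)$ per unit if $v(t)\ge y$, and at most $U$ otherwise. Also $\sum_t(o_t(y)+h_t(y))\le A$. Therefore

$$\mathtt{cost}\le\int\big[\xi A+(U-\xi)O+\Delta\psi A\big]w\le\alpha LA+\alpha\Delta\bar O+4\delta w_0\Delta A.$$

Here $\delta<1/8$, so Lemma 3 gives $\bar O\le(1+8\delta)\bar N$. Since $\bar N\le A$, we have $P\bar N\le Z$, and (10) gives $\alpha\Delta\bar N\le w_0(\alpha-1)Z$. By (11), $\Delta A\le2(\alpha-1)Z$. Hence

$$\mathtt{cost}\le\big(\alpha+16\delta w_0(\alpha-1)\big)Z.$$

Finally, $16\delta w_0\le192e(e-1)2^{-m}<2^{10-m}$. □

**Lemma 6.** *For $k=m-1\ge1$, $\mathtt{cost}(\mathrm{DEMGRID})\le(\alpha+\frac{\alpha-1}k)Z$. Moreover, $\alpha+\frac{\alpha-1}k<\alpha(\theta/\alpha)^{1/k}$.*

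**Proof.** For $y\in[0,1)$, let $\underline y=\lfloor ky\rfloor/k$. The threshold policy at level $\underline y$ costs at most

$$\xi(\underline y)A+(U-\xi(\underline y))N(\underline y)\le\xi(y)A+(U-\xi(y))N(y)+\Delta(y-\underline y)A.$$

Since $w$ is nonincreasing, $\int(y-\underline y)w\le1/(2k)$. Integrating against $w$ gives $\mathtt{cost}\le\alpha Z+\Delta A/(2k)$, and (11) proves the first claim. For the second, use $\theta/\alpha=P/L$ and (10):

$$\alpha(P/L)^{1/k}>\alpha+\frac\alpha k\ln\frac PL\ge\alpha+\frac{\alpha\Delta}{kP}\ge\alpha+\frac{\alpha-1}k.\qquad\square$$

Lemmas 1, 2, 4 and 5 prove part (a) of Theorem 1, and Lemmas 4 and 6 prove part (b) and the comparison. For $m<10$ the minimum in the theorem equals $1/(m-1)$, so the final statement holds for all $m\ge2$.

### 3.3. Bidding strategy design for StrSUP

Recall that $\beta=1+\ln\theta$. SUPLADDER is Algorithm 1 with

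$$\Delta=U-L,\qquad \xi(y)=L+\Delta y,\qquad w(y)=\frac{\Delta}{\beta\,\xi(y)}.$$

Here $K=\theta$, $w_0=(\theta-1)/\beta$ and $1-\int w=1/\beta$. The mandatory bid thus sells a fraction $1/\beta$ of each arrival, in addition to the overflow.

For few bids, let $\rho=\theta^{1/m}$, $p_j=L\rho^j$ and $c_m=1+m(\rho-1)$. SUPGRID averages the threshold policies with prices $p_0,\dots,p_{m-1}$. It gives weight $\rho/c_m$ to the first and $(\rho-1)/c_m$ to each of the others. The bid at $p_0=L$ merges with the mandatory bid, so $m$ bids suffice.

### 3.4. Competitive analysis of SUPLADDER and SUPGRID

**Theorem 2.** *Consider ProfitMax in the model of Section 2.*

*(a) For $m\ge3$, SUPLADDER uses at most $m$ bids per slot and is $\beta\big(1+48\theta^2(\theta-1)2^{-m}\big)$-competitive.*

*(b) For $m\ge2$, SUPGRID is $c_m$-competitive, and $c_m=1+m(\theta^{1/m}-1)<\beta\theta^{1/(m-1)}$.*

Part (a) gives the exponential rate for fixed $\theta$. Part (b) improves on [1] for all parameters. Its ratio has the same form as the one in [8] for geometrically spaced fares.

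**Proof.** Feasibility and the number of bids of SUPLADDER follow from Lemmas 1 and 2.

To account for unsold stock, append a dummy slot with arrival $B$ and price $L$. We include it in $O$ and $N$, but exclude it from $A$ and from all profits. The overflow of each level in this slot equals its final backlog, so $O(y)\le A$. Lemma 3, applied to the extended input, gives $\bar O\le\bar N+4\delta A$.

Extend any feasible solution by selling $r(T)$ in the dummy slot. It then sells $A$ in total, so for $y>0$ it sells at most $A-N(y)$ at prices of at least $\xi(y)$. The threshold policy at level $y$ attains this bound. Consequently,

$$\mathtt{profit}(\mathtt{OPT})\le LA+\Delta(A-\bar N). \tag{12}$$

(a) Level $y$ sells $A-O(y)$ through ladder bids or as overflow in slots with $v(t)\ge y$. By (3),

$$\begin{aligned}\beta\cdot\mathtt{profit}&\ge LA+\beta\int\big[\xi(A-O)-\Delta\psi A\big]w\\&\ge LA+\Delta(A-\bar O)-4\delta(\theta-1)\Delta A\\&\ge\mathtt{profit}(\mathtt{OPT})-4\delta\theta\Delta A.\end{aligned}$$

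The mandatory bids alone give $LA\le\beta\cdot\mathtt{profit}$. Substituting $\Delta=(\theta-1)L$ and $\delta=12\theta2^{-m}$ proves (a).

(b) Let $Q(p)=A-N(\xi^{-1}(p))$. This function is nonincreasing, and $Q(L)=A$. Policy $j$ earns at least $p_jQ(p_j)$, so

$$c_m\cdot\mathtt{profit}\ge LA+\sum_{j=0}^{m-1}(p_{j+1}-p_j)Q(p_j)\ge LA+\int_L^UQ(p)\,dp.$$

The last expression is the right side of (12). Finally, $c_m\le1+\theta^{1/m}\ln\theta<\beta\theta^{1/(m-1)}$. □

## 4. Lower bounds

In this section, we show that no deterministic strategy improves on the rate $2^{-m}$.

**Theorem 3.** *For CostMin in the model of Section 2 and every $m\ge2$,*
$$\alpha_m\ge\alpha+2^{-m-6}(\alpha-1).$$

**Theorem 4.** *For ProfitMax in the model of Section 2 (unknown horizon, no additive constant) and every $m\ge2$,*
$$\beta_m\ge\beta+2^{-m}\frac{(\ln\theta)^2}{32(2+\ln\theta)}.$$

Both proofs use the following game. Fix $0<s_0<V$. The state $s$ starts at $s_0$. While $s<V$, a player announces a function $q(\nu)=\sum_{j=1}^mq_j\mathbf 1\{\nu\ge\pi_j\}$ with all $q_j\ge0$. The function must be *safe*:

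$$s+\nu q(\nu)\ge\nu\qquad\text{for all }\nu\in[s,V].$$

An adversary then picks $\nu\in[s,V]$. The player spends $q(\nu)$, and the state becomes $s'=s+\nu q(\nu)$.

**Lemma 7.** *Let $\lambda=\ln(V/s_0)$ and $\varphi(\lambda)=\lambda^2/(16(1+\lambda))$. In finitely many rounds, the adversary can force the total spending above any given number smaller than $\lambda+2^{-m}\varphi(\lambda)$.*

**Proof.** In state $s$, put $\sigma(\nu)=(\nu-s)/(2\nu-s)$ and $\epsilon=2^{-m}\sigma(V)\le1/4$. We claim that some $\nu\in[s,V]$ satisfies

$$q(\nu)\ge2(\nu/s-1)+\epsilon. \tag{13}$$

Safety just above $s$ forces $q(s)>0$, so $q$ has at most $m-1$ jumps in $(s,V)$. Choose $s=\nu_0<\dots<\nu_k=V$, with $k\le m$, such that $q$ is constant on each $[\nu_i,\nu_{i+1})$. If (13) fails everywhere, safety gives

$$1-s/\nu_{i+1}\le q(\nu_i)<2(\nu_i/s-1)+\epsilon.$$

Applying the increasing subadditive map $x\mapsto x/(1+x)$ gives $\sigma(\nu_{i+1})\le2\sigma(\nu_i)+\epsilon$. Since $\sigma(s)=0$, we get $\sigma(V)\le(2^m-1)\epsilon<\sigma(V)$. This contradiction proves the claim.

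The adversary picks such a $\nu$. Write $q=q(\nu)\ge\epsilon$ and $\tau=\epsilon/4\le1/16$. By (13),

$$s'/s\le1+q+q^2/2-2\tau q\le e^{(1-\tau)q}.$$

For the last step, expand the exponential to third order and use $(1-\tau)^2\ge1-2\tau$ and $(1-\tau)^3/6\ge\tau$. The difference between the two sides is then at least $\tau q(1-q+q^2)\ge0$. It follows that

$$q\ge(1+\epsilon/4)\ln(s'/s).$$

Fix $\lambda'\in(\lambda/2,\lambda)$ and play until $\ln(s/s_0)\ge\lambda'$. Until then $\epsilon$ is bounded away from zero and $s'/s\ge1+\epsilon$, so this takes finitely many rounds.

A round that starts with $\ln(s/s_0)\le\lambda/2$ has $V/s-1\ge\lambda/2$, and hence $\epsilon\ge2^{-m}\lambda/(2(1+\lambda))$. These rounds together raise $\ln s$ by at least $\lambda/2$. The total spending is therefore at least $\lambda'+2^{-m}\varphi(\lambda)$. Taking $\lambda'$ close to $\lambda$ proves the lemma. □

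**Proof of Theorem 3.** Scale so that $B=1$. Let $\gamma=2^{-m-6}$ and $c=\alpha+\gamma(\alpha-1)$. Take $s_0=U(1-1/c)$ and $V=U-L$.

The function $G(x)=x\ln\frac{1-1/\theta}{1-1/x}$ is convex for $x>1$, with $G(\alpha)=1$ and $G'(\alpha)=-1/(\alpha(\alpha-1))$. Hence $c\lambda=G(c)\ge1-\gamma/\alpha$. Since $\alpha\le c\le(1+\gamma)\alpha$, we have $3/(4\alpha)\le\lambda\le1/\alpha<1$. Therefore

$$c\big(\lambda+2^{-m}\varphi(\lambda)\big)\ge c\lambda(1+2\gamma\lambda)\ge\Big(1-\frac\gamma\alpha\Big)\Big(1+\frac{3\gamma}{2\alpha}\Big)>1. \tag{14}$$

Call a slot with demand $1$ and price $U$ a *flush*. The input starts with a flush and continues in phases. Each phase consists of slots with zero demand, followed by a flush. Any stock held after a flush can be regarded as bought in that flush at price $U$, and we charge it to the next phase.

Fix a deterministic strategy. During a phase, let $\Gamma$ be the cost charged to the phase so far plus $U(1-b)$, where $b$ is the current storage level. This is the total charge of the phase if the flush comes next. Initially $\Gamma=U$.

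Set $s=U-\Gamma/c$ and $\nu=U-p$, and let $c\,q(\nu)$ be the quantity that the current bids buy at price $p$. Then $s$ starts at $s_0$ and evolves as in the game. The capacity limits the total spending to $1/c$. By Lemma 7 and (14), the adversary can therefore force the strategy to submit unsafe bids.

At that point some price $p\in[L,U]$ leads to $s'<\nu$, that is, to $\Gamma>cp$. The adversary plays this price and then flushes. The phase is charged more than $cp$, while an offline solution serves it at cost $p$. Since $p\ge L>0$, repeating phases rules out every ratio below $c$, whatever the additive constant. □

**Proof of Theorem 4.** Let $B=1$ and $b(0)=0$, and consider a deterministic $c$-competitive strategy. One unit arrives in slot 1, where the price is $L$, and nothing arrives later. Let $s$ be $c$ times the profit so far, let $\nu=p$, and let $q(\nu)$ be $c$ times the quantity sold at price $\nu$.

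The input may stop after any slot. The first sale must therefore have $q=e^\zeta$ for some $\zeta\ge0$, and all later bids must be safe. The rest of the input is the game with $s_0=e^\zeta L$ and $V=U$, in which the total spending is at most $c-e^\zeta$.

Let $\lambda=(\ln\theta-\zeta)^+$. By Lemma 7, or trivially if $\lambda=0$,

$$c\ge e^\zeta+\lambda+2^{-m}\varphi(\lambda)\ge1+\zeta+\lambda+2^{-m}\big(\varphi(\zeta)+\varphi(\lambda)\big).$$

Since $\zeta+\lambda\ge\ln\theta$ and $\varphi$ is increasing, $c\ge\beta+2^{-m}\varphi(\frac12\ln\theta)$. This is the stated bound. □

Theorem 3 needs determinism. Against an input fixed in advance, the threshold policy at a random level with density $w$ (Section 3.1) uses two bids. Its expected cost is at most $\int[\xi A+(U-\xi)N]w=\alpha Z$, so it is $\alpha$-competitive by Lemma 4.

## 5. Concluding remarks

For storage without binding rate limits, we determined how fast deterministic bidding approaches the performance attainable with a known price. For cost minimization, the gap is $(\alpha-1)2^{-m}$ up to absolute constants. For profit maximization with an unknown horizon and no additive constant, it is of order $2^{-m}$ for each fixed $\theta$. We have not optimized the constants, and for small $m$ the grid strategies have the better guarantees. The exact value of $\alpha_m$, the dependence of $\beta_m-\beta$ on $\theta$, and the case of binding rate limits remain open.

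## References

[1] R. Lee, Y. Zhou, L. Yang, M. Hajiesmaili, R. Sitaraman, Competitive bidding strategies for online linear optimization with inventory management constraints, Perform. Eval. 152 (2021) 102249.

[2] L. Yang, M.H. Hajiesmaili, R. Sitaraman, A. Wierman, E. Mallada, W.S. Wong, Online linear optimization with inventory management constraints, Proc. ACM Meas. Anal. Comput. Syst. 4 (1) (2020). See also arXiv:1901.04372.

[3] L. Yang, W.S. Wong, M.H. Hajiesmaili, An optimal randomized online algorithm for QoS buffer management, Proc. ACM Meas. Anal. Comput. Syst. 1 (2) (2017) 36:1–36:26.

[4] L. Yang, M.H. Hajiesmaili, H. Yi, M. Chen, Online offering strategies for storage-assisted renewable power producer in hour-ahead market, arXiv:1612.00179.

[5] R. Lee, B. Sun, M. Hajiesmaili, J.C.S. Lui, Online search with predictions: Pareto-optimal algorithm and its applications in energy markets, arXiv:2211.06567.

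[6] R. El-Yaniv, A. Fiat, R.M. Karp, G. Turpin, Optimal search and one-way trading online algorithms, Algorithmica 30 (2001) 101–139.

[7] J. Lorenz, K. Panagiotou, A. Steger, Optimal algorithms for k-search with application in option pricing, Algorithmica 55 (2009) 311–328.

[8] M.O. Ball, M. Queyranne, Toward robust revenue management: Competitive analysis of online booking, Oper. Res. 57 (2009) 950–963.

[9] T. Radzik, Newton's method for fractional combinatorial optimization, in: Proc. 33rd IEEE Symposium on Foundations of Computer Science, 1992, pp. 659–669.
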